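# INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODELS WITHOUT LARGE SUPPORT: IDENTIFICATION, CONSISTENCY AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study the mixed proportional hazard model with durations grouped in finitely many fixed intervals, time-invariant covariates that enter through a linear index, and unobserved heterogeneity with mean one. I propose a penalized maximum likelihood estimator that is strongly consistent whenever the parameters are identified. It needs none of the support, compactness and likelihood integrability conditions of Bierens (2008). Given that the direction of the coefficient vector is identified, I derive a necessary and sufficient condition for identification of the Euclidean parameters. Finally, suppose that the covariates are bounded and not collinear, one relevant covariate varies continuously given the others, the Euclidean parameters lie in a compact set, and the heterogeneity has a bounded moment of order $1+\gamma$. Then the minimax rate is $(\ln N)^{-\gamma}$ for the coefficients and $(\ln N)^{-\gamma}\ln\ln N$ for the baseline parameters. The estimator attains both rates without knowledge of $\gamma$.

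## 1 INTRODUCTION

If $\psi(s)$ is the Laplace transform of a nonnegative random variable, then so is $\psi(s^\rho)$ for $0<\rho<1$. For $\rho>1$ this fails if the variable has a finite positive mean. In a mixed proportional hazard (MPH) model it is therefore always possible to inflate the coefficients and compensate with heavier-tailed heterogeneity, whereas deflating them eventually spoils the fit. This suggests estimating the model by the smallest parameters that fit the data.

I will apply this idea to the interval-censored MPH (ICMPH) model. Bierens (2008, Theorem 12) proves that a Legendre polynomial sieve estimator of this model is weakly consistent. In addition to a rank condition, he assumes that the covariate index has support $\mathbb R$, that the Euclidean parameters lie in known compact sets, that the Legendre coefficients of the true distribution obey known bounds, and that the expected log-likelihood is finite everywhere. He also imposes two quantile or moment restrictions. Rescaling the heterogeneity can absorb only one of these, so the other either restricts the model or changes the scale of the coefficients. The support condition, also used by Meyer (1995), excludes bounded covariates.

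The estimator proposed here is strongly consistent under the single condition that the parameters are identified. It exploits two features that Bierens' estimator does not use: the mixture form of the survival function, and the unit mean of the heterogeneity, as in Elbers and Ridder (1982).

The closest later work is Brinch (2011). He shows that the ICMPH model is identified, even with a nonparametric covariate effect, if the support of the covariates contains an open set. That is an identification result only. For a linear index whose direction is identified, I will determine exactly which supports identify the Euclidean parameters.

Rates of convergence have been studied mainly for exactly observed durations. Hahn (1994) shows that the information can be singular, Ishwaran (1996a,b) derives optimal polynomial rates for Weibull mixtures under moment conditions, and Horowitz (1999) obtains polynomial rates with a nonparametric baseline hazard. Root-$N$ estimation is possible if the baseline hazard is restricted near zero and short durations are observed (Ridder and Woutersen, 2003), or if the covariates vary over time (Hausman and Woutersen, 2014). The root-$N$ sieve theory of Bierens (2014) is illustrated with a discrete choice model, where scale is a matter of normalization. In the ICMPH model the scale is structural, and I will show that with bounded covariates and a moment bound its minimax rate is logarithmic. I am not aware of earlier minimax results for this model.

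Section 2 describes the model, and Section 3 deals with identification. Section 4 introduces the estimator and proves its consistency. Section 5 gives upper and lower bounds on the rate of convergence, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 THE INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODEL

### 2.1 The Model

Let $T$ be a duration and $X\in\mathbb R^k$ a vector of covariates. The heterogeneity variable $V\ge0$ is independent of $X$, with distribution $G$ and Laplace transform $\psi_G(s)=\int e^{-sv}dG(v)$. Given fixed points $0=b_0<b_1<\dots<b_M$, we observe $Y=m$ if $b_{m-1}<T\le b_m$, and $Y=M+1$ if $T>b_M$. The model is

$$S_m(x|\theta)=P[T>b_m|X=x]=\psi_G\big(\exp(\alpha_m+\beta'x)\big),\quad m=1,\dots,M,\tag{1}$$

where $\exp(\alpha_m)$ is the integrated baseline hazard at $b_m$ and $\theta=(\alpha,\beta,G)$. With $S_0=1$ and $S_{M+1}=0$, the cell probabilities are $p(y|x,\theta)=S_{y-1}(x|\theta)-S_y(x|\theta)$. The function $H$ in Bierens (2008) is $H(u)=\psi_G(-\ln u)$.

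The parameter space $\Theta$ consists of all $\theta$ with $\alpha_1\le\dots\le\alpha_M$, $\beta\in\mathbb R^k$, and $G$ a distribution on $[0,\infty)$ with mean one.

**Assumption 1.** $(Y_j,X_j)$, $j=1,\dots,N$, is a random sample from model (1), with $\theta_0=(\alpha_0,\beta_0,G_0)\in\Theta$.

Write $\psi_0=\psi_{G_0}$ and

$$d(\theta,\theta_0)=\max_m E\,|S_m(X|\theta)-S_m(X|\theta_0)|.$$

I call $\theta\in\Theta$ *equivalent* to $\theta_0$ if $d(\theta,\theta_0)=0$. A parameter is *identified* if it has the same value at all equivalent points.

### 2.2 Power Transformations

Let $c>1$, and let $U$ be a positive stable variable, independent of $V$, with $E[e^{-tU}]=\exp(-t^{1/c})$. Then $W=V^cU$ satisfies

$$E[e^{-tW}]=\psi_G(t^{1/c}).\tag{2}$$

Thus $(c\alpha,c\beta)$ and the distribution of $W$ also generate the probabilities (1). This point is excluded from $\Theta$ only because $E[W]=\infty$. The equivalence is known from Ridder (1990).

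## 3 NONPARAMETRIC IDENTIFICATION

The following condition identifies the direction of $\beta_0$. It is implied by Assumptions 1–2 in Bierens (2008); see the proof of his Lemma 2.

**Assumption 2.** The index $\beta_0'X$ is not a.s. constant. If $\beta'X$ is a.s. a strictly increasing function of $\beta_0'X$, then $\beta$ is a multiple of $\beta_0$.

THEOREM 1. *Let Assumptions 1–2 hold, and let $\mathcal Z$ be the support of $\beta_0'X$. Then $(\alpha_0,\beta_0)$ is identified if and only if*

$$\sum_{z\in\mathcal Z}\min(1,e^{-cz})=\infty\quad\text{for every }c>0.\tag{3}$$

*If (3) fails, then for all sufficiently large $c$ there is an equivalent point with coefficient vector $c\beta_0$ and bounded heterogeneity. If (3) holds and $\sum_{z\in\mathcal Z}e^{-|z|}=\infty$, then $G_0$ is identified as well.*

Necessity is proved in the Appendix. Sufficiency combines the argument of Elbers and Ridder (1982) with a Müntz-type uniqueness property of Laplace transforms (cf. Feller, 1968). I use Blaschke's theorem: the zeros of a nonzero bounded analytic function on $\operatorname{Re}s>0$ satisfy $\sum\operatorname{Re}s/(1+|s|^2)<\infty$.

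Let $\theta$ be equivalent to $\theta_0$. Since $\psi_G$ and $\psi_0$ are strictly decreasing, Assumption 2 gives $\beta=c\beta_0$ with $c>0$. By continuity,

$$\psi_G(e^{\alpha_m+cz})=\psi_0(e^{\alpha_{0,m}+z})\quad\text{for all }z\in\mathcal Z.\tag{4}$$

Suppose that $\mathcal Z$ is bounded below, and put $s=\exp(\max(1,c)z)$. Both sides of (4) extend to bounded analytic functions of $s$ on $\operatorname{Re}s>0$. By (3), the points where they agree violate Blaschke's condition, so (4) holds for all real $z$.

Hence, whether or not $\mathcal Z$ is bounded below, we may let $z\to-\infty$ in (4). Both $(1-\psi_G(s))/s$ and $(1-\psi_0(s))/s$ tend to 1 as $s\downarrow0$. Therefore $\alpha_m-\alpha_{0,m}+(c-1)z\to0$, which gives $c=1$ and $\alpha=\alpha_0$. If also $\sum e^{-|z|}=\infty$, Blaschke's theorem applied to $\psi_G-\psi_0$ gives $G=G_0$.

Both conditions of Theorem 1 hold if $\mathcal Z$ has a finite accumulation point. With a single count covariate supported on $\{0,1,2,\dots\}$, the Euclidean parameters are identified if $\beta_0<0$, but not if $\beta_0>0$. The classical Müntz condition alone is not enough: if $\mathcal Z=\{\ln i:i\ge1\}$, then $\sum e^{-|z|}=\infty$, yet (3) fails.

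## 4 CONSISTENCY OF THE PENALIZED MAXIMUM LIKELIHOOD ESTIMATOR

### 4.1 The Estimator

Let $L_N(\theta)=\prod_{j=1}^Np(Y_j|X_j,\theta)$. The necessity proof of Theorem 1 applies to any finite set of index values. Thus, for every $\theta\in\Theta$ and $c>1$, some point of $\Theta$ with coefficient vector $c\beta$ has exactly the same likelihood as $\theta$. The likelihood alone therefore cannot bound the coefficients from above. This accords with the large biases that Baker and Melino (2000) found in simulations.

They penalize the number of mass points. I penalize the Euclidean parameters instead:

$$Q_N(\theta)=N^{-1}\ln L_N(\theta)-N^{-1/4}J(\theta),\qquad J(\theta)=\exp(\alpha_M)+\|\beta\|.\tag{5}$$

Let $\widehat\theta=(\widehat\alpha,\widehat\beta,\widehat G)\in\Theta$ be any measurable choice with $Q_N(\widehat\theta)\ge\sup_\Theta Q_N-1/N$. The idea of minimizing a functional over the distributions that fit the data goes back at least to Donoho (1988).

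The likelihood and the mean constraint depend on $G$ through $N+1$ integrals. By Carathéodory's theorem, $G$ may therefore be restricted to at most $N+2$ mass points. So $\widehat\theta$ can be taken to be a sieve estimator of the type used by Heckman and Singer (1984).

### 4.2 Consistency

LEMMA 1. *Under Assumption 1 there is a constant $C$, depending only on $k$, $M$ and an upper bound for $J(\theta_0)$, such that with probability at least $1-CN^{-2}$,*

$$d(\widehat\theta,\theta_0)\le CN^{-1/8},\qquad J(\widehat\theta)\le J(\theta_0)+CN^{-1/8}.\tag{6}$$

Proof: Appendix.

THEOREM 2. *Let Assumption 1 hold. If $(\alpha_0,\beta_0)$ is identified, then $(\widehat\alpha,\widehat\beta)\to(\alpha_0,\beta_0)$ a.s. If $G_0$ is identified as well, then $\int_0^\infty|\widehat G(v)-G_0(v)|dv\to0$ a.s. If moreover $P[V=0]=0$, then $\sup_{0<u\le1}|\widehat H(u)-H_0(u)|\to0$ a.s.*

Proof: By the Borel–Cantelli lemma, a.s. (6) holds for all large $N$. Fix such an outcome. Then $\widehat\beta$ is bounded and $\widehat\alpha_M$ is bounded above. Also $1-S_1(x|\widehat\theta)\le\exp(\widehat\alpha_1+\widehat\beta'x)$. If $\widehat\alpha_1\to-\infty$ along a subsequence, then $S_1(x|\widehat\theta)\to1$ for every $x$, which contradicts $d(\widehat\theta,\theta_0)\to0$. So $\widehat\alpha$ is bounded.

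The distributions $\widehat G$ are tight because they have mean one. Hence every subsequence has a further subsequence along which $(\widehat\alpha,\widehat\beta)\to(\alpha,\beta)$ and $\widehat G\to G$ weakly, where $G$ has mean $\bar v\le1$. By (6) and bounded convergence, $\psi_G(e^{\alpha_m+\beta'X})=S_m(X|\theta_0)$ a.s. In particular $\bar v>0$.

Dividing the heterogeneity by $\bar v$ and adding $\ln\bar v$ to each $\alpha_m$ gives a point of $\Theta$ equivalent to $\theta_0$. Identification then yields $\beta=\beta_0$ and $\alpha_m=\alpha_{0,m}-\ln\bar v$. The second inequality in (6) implies $\exp(\alpha_{0,M})/\bar v\le\exp(\alpha_{0,M})$, so $\bar v=1$. This proves the first claim, and it shows that $G=G_0$ if $G_0$ is identified.

The second claim follows from Scheffé's lemma applied to the densities $1-\widehat G$. The third holds because the monotone functions $\widehat H$ converge pointwise to $H_0$, which is continuous with $H_0(0+)=0$ and $H_0(1)=1$. Q.E.D.

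The hypothesis of Theorem 2 cannot be weakened, since no estimator is consistent for two different values at equivalent points.

## 5 RATES OF CONVERGENCE

### 5.1 Upper Bounds

Write a covariate value as $x=(t,u')'$ with $t$ scalar, and split $\beta=(\beta_1,\beta_2')'$ accordingly.

**Assumption 3.** The distribution of $X$ is bounded below by a measure $g(t)\,dt\,d\mu(u)$. The function $g\ge0$ is bounded away from zero on an interval $\Delta_0$ of length $\ell\in(0,\infty)$. The finite measure $\mu$ has bounded support containing $k$ affinely independent points of $\mathbb R^{k-1}$. If $k=1$, then $u$ and $\mu$ are absent.

Thus all covariates but one may be discrete. Denote $R_G(v)=\int_{(v,\infty)}w\,dG(w)$ and

$$\Theta_K=\{\theta\in\Theta:\ \|\alpha\|\le K,\ \|\beta\|\le K,\ |\beta_1|\ge1/K,\ R_G(K)\le1/2\}.$$

Every $\theta\in\Theta$ with $\beta_1\ne0$ belongs to some $\Theta_K$.

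Unbounded covariates help by supplying individuals with small hazards. To measure this, call $\tau\in(0,1]$ *accessible* if $\tau=1$, or if $\tau=\exp(\beta_{0,1}t)$ for some $t$ with $g\ge N^{-1/16}$ on $[t,t+\ell]$.

THEOREM 3. *Under Assumptions 1 and 3 there are constants $C,\kappa>0$, depending only on $K$, $M$, $g$, $\mu$ and $\Delta_0$, with the following property. For all $\theta_0\in\Theta_K$, $N\ge16$ and accessible $\tau$, with probability at least $1-CN^{-2}$,*

$$\|\widehat\beta-\beta_0\|\le Cr_N,\qquad\|\widehat\alpha-\alpha_0\|\le Cr_N\ln(\tau^{-1}\ln N),$$

*where $r_N=R_{G_0}(\kappa\tau^{-1}\ln N)+\tau^{-1}N^{-\kappa}$.*

Proof: Appendix.

The estimator uses neither $K$, $\tau$ nor the tail of $G_0$. With $\tau=1$, the bound $r_N$ is $O((\ln N)^{-\gamma})$ if $E[V^{1+\gamma}]<\infty$. It is a negative power of $N$ if $E[e^{sV}]<\infty$ for some $s>0$.

The difficulty in Theorem 3 is that nothing is known about the tail of $\widehat G$ beyond its mean. The next lemma gets around this by using only positivity. If $W\ge0$ has Laplace transform $f$, let $\Pi$ be conditionally Poisson with mean $W$, and put $q_j[f]=P[\Pi>j]$. Then $E[\zeta^\Pi]=f(1-\zeta)$, so that

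$$\sum_{j\ge0}q_j[f]\zeta^j=\frac{1-f(1-\zeta)}{1-\zeta},\qquad\sum_{j\ge0}q_j[f]=E[W],\qquad P[\Pi=1]=|f'(1)|.\tag{7}$$

LEMMA 2. *Let $f$ be the Laplace transform of a distribution on $[0,\infty)$ with finite mean $\bar v$. Let $0<\rho\le1$ and $f_\rho(s)=f(s^\rho)$. Then $q_0[f_\rho]=q_0[f]$, and for all integers $j,n\ge1$,*

$$q_j[f_\rho]\ge q_j[f]+(1-\rho)|f'(1)|/j,\tag{8}$$

$$\sum_{i=0}^{n-1}q_i[f_\rho]\le\bar v\,(en)^{1-\rho}.\tag{9}$$

Proof: I use the compound representation that underlies the discrete stable laws of Steutel and van Harn (1979). Let $\xi_1,\xi_2,\dots$ be i.i.d. positive integers, independent of $\Pi$, with the generating function $1-(1-\zeta)^\rho$ of Sibuya (1979). Then $\Pi_\rho=\xi_1+\dots+\xi_\Pi$ has generating function $f_\rho(1-\zeta)$, and $\Pi_\rho=0$ if and only if $\Pi=0$. Moreover, $\sum_jP[\xi_1>j]\zeta^j=(1-\zeta)^{\rho-1}$. Hence

$$P[\xi_1>j]=\prod_{i=1}^j\Big(1-\frac\rho i\Big)\ge\frac{1-\rho}j,\qquad E[\min(\xi_1,n)]=\prod_{i=1}^{n-1}\Big(1+\frac{1-\rho}i\Big)\le(en)^{1-\rho}.$$

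The events $\{\Pi>j\}$ and $\{\Pi=1,\xi_1>j\}$ are disjoint, and each implies $\Pi_\rho>j$. This gives (8). Taking expectations in $\min(\Pi_\rho,n)\le\sum_{i\le\Pi}\min(\xi_i,n)$ gives (9). Q.E.D.

### 5.2 Lower Bounds

THEOREM 4. *Let $\gamma>0$, and let $\theta_0\in\Theta$ satisfy $\beta_0\neq0$ and $\int v^{1+\gamma}dG_0<K$. Suppose that $\tau_N\in(0,1]$ satisfies $N\,P[\exp(\alpha_{0,1}+\beta_0'X)<\tau_N]\to0$. Then there are $\kappa>0$ and points $\theta_N\in\Theta$ with $(\alpha_N,\beta_N)\to(\alpha_0,\beta_0)$ such that, for large $N$, $\int v^{1+\gamma}dG_N\le K$ and*

$$\|\beta_N-\beta_0\|\ge\kappa\Big(\frac{\tau_N}{\ln N}\Big)^\gamma,\qquad\|\alpha_N-\alpha_0\|\ge\kappa\Big(\frac{\tau_N}{\ln N}\Big)^\gamma\ln(\tau_N^{-1}\ln N).$$

*The total variation distance between the distributions of the sample under $\theta_N$ and $\theta_0$ tends to zero.*

Proof: Appendix.

Ishwaran (1996a) also obtains lower bounds by trading a change of scale against a change in the mixing distribution. Here the perturbation is a truncated version of (2). It works at every such $\theta_0$, including models without heterogeneity.

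### 5.3 Minimax Rates

For $K>1$ and $\gamma>0$, let

$$\Theta_{K,\gamma}=\Big\{\theta\in\Theta:\ \|\alpha\|\le K,\ \|\beta\|\le K,\ |\beta_1|\ge1/K,\ \int v^{1+\gamma}dG\le K\Big\}.$$

An estimator *attains* the rate $\epsilon_N$ if, for some $C$, the probability that its error exceeds $C\epsilon_N$ tends to zero uniformly on $\Theta_{K,\gamma}$. The rate is a *lower bound* if, for some $\kappa>0$, every estimator has error at least $\kappa\epsilon_N$ with worst-case probability at least $1/2-o(1)$.

THEOREM 5. *Let Assumptions 1 and 3 hold.*

*(a) If $X$ is bounded, then $(\ln N)^{-\gamma}$ is a lower bound for $\beta$, and $(\ln N)^{-\gamma}\ln\ln N$ is a lower bound for $\alpha$. The estimator $\widehat\theta$ attains both, for every $K>1$ and $\gamma>0$.*

*(b) If $X$ has a nonsingular normal distribution, there are $\kappa_1,\kappa_2>0$ such that $\widehat\alpha$ and $\widehat\beta$ attain the rate $\exp(-\kappa_1\sqrt{\ln N})$, while $\exp(-\kappa_2\sqrt{\ln N})$ is a lower bound for each of $\alpha$ and $\beta$.*

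Proof: On $\Theta_{K,\gamma}$ we have $R_G(v)\le Kv^{-\gamma}$, so $\Theta_{K,\gamma}\subset\Theta_{K'}$ for some $K'$, and Theorem 3 applies. In (a) take $\tau=1$. In (b) we may choose $g(t)=C^{-1}\exp(-Ct^2)$ and $\mu$ equal to Lebesgue measure on the unit ball. Then $\tau=\exp(-\kappa\sqrt{\ln N})$ is accessible for small $\kappa$ and large $N$.

For the lower bounds, apply Theorem 4 with $\|\alpha_0\|<K$, $\beta_0=(1,0,\dots,0)'$ and $V=1$. Take $\tau_N$ equal to a small constant in (a), and $\tau_N=\exp(-C\sqrt{\ln N})$ with $C$ large in (b). Eventually $\theta_N\in\Theta_{K,\gamma}$. The events that an estimator lies within less than half the separation of $\theta_0$, or of $\theta_N$, are disjoint. So its two error probabilities sum to at least $1-o(1)$. Q.E.D.

## 6 CONCLUDING REMARKS

In the ICMPH model with unit-mean heterogeneity, identification alone suffices for consistent estimation. Large support affects the speed of convergence, but by Theorem 5(b) even normal covariates do not yield a uniform polynomial rate under a moment bound.

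The slow rates concern only the common scale and the level of the parameters. By (14) below, under the conditions of Theorem 3 the direction of $\beta_0$ is estimated at a polynomial rate.

The rates in Theorem 5(a) are exact in order. I have not matched the constants $\kappa_1$ and $\kappa_2$ in Theorem 5(b), nor found the best exponent when $V$ has an exponential moment. These questions, and the limiting distribution of $\widehat\beta$, remain open.

## APPENDIX: Proofs

**Proof of Theorem 1 (necessity).** I use the following case of the main theorem of Borwein and Erdélyi (1997). Let $0<t_1<t_2<\cdots$ satisfy $\sum1/t_i<\infty$, and let $\mathcal P$ be the linear span of $1,u^{t_1},u^{t_2},\dots$. Then there is a constant $C$ such that

$$\sup_{[0,1/2]}|\phi|\le C\sup_A|\phi|$$

for all $\phi\in\mathcal P$ and all $A\subset[1/2,1]$ of Lebesgue measure at least $1/8$.

By Markov's inequality, we may take $A=\{u\in[1/2,3/4]:|\phi(u)|\le8\int_{1/2}^{3/4}|\phi|\}$. This gives

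$$\sup_{[0,1/2]}|\phi|\le8C\int_{1/2}^{3/4}|\phi(u)|du,\qquad\phi\in\mathcal P.\tag{10}$$

If (3) fails, the sum is finite for all large $c$. Fix such a $c>1$. The numbers $\exp(c(\alpha_{0,m}+z))$, $z\in\mathcal Z$, $m\le M$, are then contained in a sequence $t_i$ as above.

Let $W$ be as in (2) with $G=G_0$, and let $\nu$ be the distribution of $e^{-W}$. The stable variable $U$ has a continuous positive density on $(0,\infty)$, and $P[V>0]>0$. Hence $\nu$ dominates $\kappa\,du$ on $[1/2,3/4]$ for some $\kappa>0$. Since $\nu(\{0\})=0$, we can choose $\eta\in(0,1/2)$ with $8C\nu([0,\eta))\le\kappa$.

By (10), the functional $\phi\mapsto\int_{[0,\eta)}\phi\,d\nu$ has norm at most $\kappa$ on $\mathcal P\subset L^1[1/2,3/4]$. By the Hahn–Banach theorem it equals $\int\phi(u)w(u)du$ for some function $w$ supported on $[1/2,3/4]$ with $|w|\le\kappa$. Therefore $\nu^*=\nu|_{[\eta,1]}+w\,du$ is a probability measure on $[\eta,1]$ that agrees with $\nu$ on $\mathcal P$.

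Let $e^{-W^*}$ have distribution $\nu^*$. Then $W^*$ is bounded and $E[e^{-t_iW^*}]=\psi_0(t_i^{1/c})<1$, so $\bar w=E[W^*]>0$. The point with baseline parameters $c\alpha_{0,m}+\ln\bar w$, coefficients $c\beta_0$ and heterogeneity $W^*/\bar w$ lies in $\Theta$ and is equivalent to $\theta_0$. Q.E.D.

**Proof of Lemma 1.** The first part follows the upper-bracket method of Wong and Shen (1995), conditionally on the covariates. Let $N\ge2$, $\varepsilon=\sqrt{(\ln N)/N}$ and $n=\lceil1/\varepsilon\rceil$. Write $p_j=p(\cdot|X_j,\theta)$ and $p_{0j}=p(\cdot|X_j,\theta_0)$, and define

$$\bar p_j(y)=\frac{\lfloor nS_{y-1}(X_j|\theta)\rfloor-\lfloor nS_y(X_j|\theta)\rfloor+1}{n}.$$

Then $p_j\le\bar p_j\le p_j+2/n$ and $\sum_y\bar p_j(y)=1+(M+1)/n$.

The array $(\bar p_j)$ is determined by the $Mn$ sets $\{j:S_m(X_j|\theta)\ge i/n\}$. Each is cut out by a half-space, and half-spaces cut out at most $(N+1)^{k+1}$ subsets of $N$ points. So, given the covariates, at most $(N+1)^{(k+1)Mn}$ arrays arise as $\theta$ ranges over $\Theta$.

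Let $\bar h_j^2=\sum_y(\sqrt{\bar p_j(y)}-\sqrt{p_{0j}(y)})^2$. For a fixed array,

$$E\Big[\sqrt{\bar p_j(Y_j)/p_{0j}(Y_j)}\,\Big|\,X_1,\dots,X_N\Big]\le\exp\Big(\frac{M+1}{2n}-\frac{\bar h_j^2}2\Big).$$

Apply Markov's inequality to the product over $j$, and take a union bound over the arrays. With probability at least $1-N^{-2}$, simultaneously for all $\theta$,

$$\frac1N\ln\frac{L_N(\theta)}{L_N(\theta_0)}\le-\frac1N\sum_j\bar h_j^2+C\varepsilon\le-\frac1{2N}\sum_jh_j^2+C'\varepsilon.\tag{11}$$

Here $h_j^2=\sum_y(\sqrt{p_j(y)}-\sqrt{p_{0j}(y)})^2\le2\bar h_j^2+4(M+1)/n$.

Next, $|S_m(X_j|\theta)-S_m(X_j|\theta_0)|\le h_j$. With $I(\cdot)$ the indicator function,

$$|S_m(x|\theta)-S_m(x|\theta_0)|=\int_0^1\big|I(S_m(x|\theta)>u)-I(S_m(x|\theta_0)>u)\big|\,du,$$

and the integrand is the indicator of a symmetric difference of two half-spaces. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the empirical and true probabilities of all such sets differ by at most $s$, except with probability $8(N+1)^{2(k+1)}e^{-Ns^2/32}$. Hence, with probability at least $1-N^{-2}$, for all $\theta$,

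$$d(\theta,\theta_0)\le\Big(\frac1N\sum_jh_j^2\Big)^{1/2}+C\varepsilon.$$

Combining this with (11) and $Q_N(\widehat\theta)\ge Q_N(\theta_0)-1/N$ gives

$$\tfrac14d(\widehat\theta,\theta_0)^2+N^{-1/4}J(\widehat\theta)\le N^{-1/4}J(\theta_0)+C\varepsilon.$$

Since $J\ge0$, both inequalities in (6) follow. Q.E.D.

**Proof of Theorem 3.** The proof uses a standard quantitative form of analytic continuation.

LEMMA A.1. *Given $w,\ell_0,B>0$, there are $C,\omega>0$ with the following property. If $D$ is analytic with $|D|\le2$ on the strip $|\operatorname{Im}z|<w$, and $\Delta\subset[-B,B]$ is an interval of length at least $\ell_0$, then*

$$|D(z)|\le C\Big(\int_\Delta|D|\Big)^\omega\quad\text{for }|\operatorname{Re}z|\le B,\ |\operatorname{Im}z|\le w/2.$$

Proof: After shortening and translating $\Delta$, we may take $\Delta=[0,\ell_0]$ and prove the bound for $|\operatorname{Re}z|\le2B$. We may assume $\epsilon=\int_\Delta|D|\le1$.

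The primitive $F(z)=\int_0^zD$ is bounded by $\epsilon$ on $\Delta$, and by a constant $C\ge1$ on $\Omega=\{|\operatorname{Re}z|<2B+2,\ |\operatorname{Im}z|<w\}$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|F(z)|\le C\epsilon^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of $\Delta$ in $\Omega\setminus\Delta$. Set equal to 1 on $\Delta$, this function is continuous and positive on $\Omega$. It is therefore bounded away from zero on $\{|\operatorname{Re}z|\le2B+1,\ |\operatorname{Im}z|\le3w/4\}$. Now apply Cauchy's inequality to $D=F'$. Q.E.D.

Below, $C$ denotes large constants and $\kappa,\omega\in(0,1]$ small ones. They may change from line to line and depend only on the quantities listed in the theorem. We may assume that $N$ exceeds such a constant, because otherwise the claim is vacuous for large $C$.

Put $\delta=N^{-1/8}$ and work on the event (6). Write $\theta=(\alpha,\beta,G)$ for $\widehat\theta$, and $\psi$ for $\psi_G$. Since $R_{G_0}(K)\le1/2$,

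$$|\psi_0'(s)|\ge\tfrac12e^{-Ks},\qquad s\ge0.\tag{12}$$

*Step 1: Reduction to two scalars.* By (6), $\|\beta\|\le C$ and $\alpha_M\le C$. On $\Delta_0\times\operatorname{supp}\mu$ we have $1-S_1(x|\theta_0)\ge\kappa$ by (12), whereas $1-S_1(x|\theta)\le Ce^{\alpha_1}$. So (6) also gives $\alpha_1\ge-C$.

Define

$$c=\beta_1/\beta_{0,1},\qquad a_m(u)=\alpha_m-c\alpha_{0,m}+(\beta_2-c\beta_{0,2})'u.$$

Both are bounded by $C$ for $u\in\operatorname{supp}\mu$. At $z=\alpha_{0,m}+\beta_0'x$, the difference $S_m(x|\theta)-S_m(x|\theta_0)$ equals

$$D_{m,u}(z)=\psi(e^{a_m(u)+cz})-\psi_0(e^z).$$

This function is analytic and bounded by 2 on a strip $|\operatorname{Im}z|<w$ of fixed width.

Let $\Delta_1=\Delta_0$ if $\tau=1$. Otherwise let $\Delta_1$ be the interval $[t,t+\ell]$ in the definition of accessibility. Then $g\ge\delta^{1/2}$ on $\Delta_0\cup\Delta_1$. Fix $k$ balls of positive $\mu$-measure, so small that points chosen one from each are affinely independent, uniformly in the choice. By (6), the $i$-th ball contains a point $u_i\in\operatorname{supp}\mu$ with

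$$\sum_m\int_{\Delta_0\cup\Delta_1}\big|S_m((t,u_i')'|\theta)-S_m((t,u_i')'|\theta_0)\big|\,dt\le C\delta^{1/2}.$$

In the variable $z$, the intervals $\Delta_0$ and $\Delta_1$ have length at least $\ell/K$, and lie within distance $C$ of $0$ and $\ln\tau$, respectively. Lemma A.1 therefore gives, for any fixed $B$,

$$|D_{m,u_i}(z)|+|D_{m,u_i}(z+\ln\tau)|\le C\delta^\omega,\qquad|\operatorname{Re}z|\le B,\ |\operatorname{Im}z|\le w/2.\tag{13}$$

Put $a=a_1(u_1)$ and $D=D_{1,u_1}$. By Cauchy's inequality, $|D'(0)|\le C\delta^\omega$. With (12) this gives $ce^a|\psi'(e^a)|\ge\kappa$. Since $s|\psi'(s)|\le1$, it follows that $c\ge\kappa$.

Thus $z^*=(a_m(u_i)-a)/c$ is bounded by a constant, and we may take $B$ larger than this constant. Now

$$\psi_0(e^{z^*})-\psi_0(1)=D_{m,u_i}(0)-D(z^*),$$

so (12) and (13) yield $|z^*|\le C\delta^\omega$ for all $m$ and $i$. By the affine independence of the $u_i$,

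$$\|\beta-c\beta_0\|+\max_m|\alpha_m-c\alpha_{0,m}-a|\le C\delta^\omega.\tag{14}$$

Finally, insert (14) and $e^{\alpha_M}\ge e^{\alpha_{0,M}}(1+\alpha_M-\alpha_{0,M})$ in the second inequality of (6). This gives

$$a\le C|c-1|+C\delta^\omega.\tag{15}$$

*Step 2: Comparison of Poisson tails.* Consider the Laplace transforms $\psi_0(\tau s)$ and $\psi(e^a\tau^cs)$, whose distributions have means $\tau$ and $e^a\tau^c$. Define

$$(f,f_*,\rho)=\begin{cases}\big(\psi(e^a\tau^c\,\cdot),\ \psi_0(\tau\,\cdot),\ c\big)&\text{if }c\le1,\\[2pt]\big(\psi_0(\tau\,\cdot),\ \psi(e^a\tau^c\,\cdot),\ 1/c\big)&\text{if }c>1.\end{cases}$$

Then $f_\rho(s)-f_*(s)$ equals $D(\ln\tau+\ln s)$ in the first case and $-D(\ln\tau+\rho\ln s)$ in the second. By (13), it is bounded by $C\delta^\omega$ on a disc $|s-1|\le\zeta_0$ of fixed radius $\zeta_0\le1/2$. Cauchy's inequality and (7) give

$$|q_j[f_\rho]-q_j[f_*]|\le C\delta^\omega\zeta_0^{-j},\qquad|f_\rho'(1)-f_*'(1)|\le C\delta^\omega.$$

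Choose $n=\lfloor\kappa\ln N\rfloor$, with $\kappa$ so small that $n\zeta_0^{-2n}\le\delta^{-\omega/2}$, and put

$$r=R_{G_0}\big(n/(4\tau)\big)+\tau^{-1}\big(e^{-n/4}+\delta^{\omega/2}\big).$$

Then $r\le Cr_N$ if the constant $\kappa$ in the theorem is small enough, and

$$|q_j[f_\rho]-q_j[f_*]|\le C\tau r/n,\qquad0\le j\le2n.\tag{16}$$

Because $\alpha$ and $\beta$ are bounded, we may assume that $r$ is below any given small constant.

Let $\Pi$ be conditionally Poisson with mean $\tau V$, where $V\sim G_0$, and let $q_j^0=P[\Pi>j]$. If $\tau V\le n/4$, then $E[(\Pi-n)_+|V]\le E[2^{\Pi-n}|V]\le e^{-n/4}$. Otherwise this conditional expectation is at most $\tau V$. Hence $\sum_{j\ge n}q_j^0=E[(\Pi-n)_+]\le\tau r$. Since the $q_j^0$ decrease and sum to $\tau$,

$$nq_{2n}^0\le\tau r,\qquad\sum_{j<n}q_j^0\ge\tau(1-r).\tag{17}$$

Moreover, $|f'(1)|\ge\kappa\tau$ in both cases. For $c>1$ this follows from (12). For $c\le1$ it follows from (12) and $|f'(1)|\ge|f_\rho'(1)|\ge|f_*'(1)|-C\tau r$.

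*Step 3: The case $c\le1$.* Here $q_j[f_*]=q_j^0$. By (8) with $j=2n$, together with (16) and (17),

$$\frac{(1-c)\kappa\tau}{2n}\le q_{2n}[f_\rho]\le\frac{C\tau r}n.$$

So $1-c\le Cr$, and then $a\le Cr$ by (15). By (9), (16) and (17),

$$\tau(1-Cr)\le e^a\tau^c(en)^{1-c}.$$

Taking logarithms gives $a\ge-Cr\ln(en/\tau)$.

*Step 4: The case $c>1$.* Here $q_j[f]=q_j^0$. By (7), (16), (8) and (17),

$$e^a\tau\ge e^a\tau^c\ge\sum_{j<n}q_j[f_*]\ge\tau(1-Cr)+\kappa\tau(1-1/c)\ln n.$$

Since $a$ and $c$ are bounded, (15) gives $e^a\le1+C(c-1)+Cr$, and $1-1/c\ge\kappa(c-1)$. Therefore

$$\kappa(c-1)\ln n\le C(c-1)+Cr.$$

For large $N$ this forces $c-1\le Cr$. It then follows that $1-Cr\le e^a\le1+Cr$.

In both cases $|c-1|\le Cr$ and $|a|\le Cr\ln(en/\tau)$. The theorem now follows from (14). Q.E.D.

**Proof of Theorem 4.** Let $n=4\tau_N^{-1}\ln N$, $\epsilon=\eta n^{-\gamma}$ and $\rho=1-\epsilon$, where $\eta\in(0,1)$ will be chosen below. Note that $\epsilon\ln n\to0$.

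The Lévy measure $\nu$ with $\nu((y,\infty))=y^{-\rho}/\Gamma(\epsilon)$ satisfies $\int(1-e^{-ty})d\nu(y)=t^\rho$. Let $\nu_n$ be its image under $y\mapsto\min(y,n)$, and put $\Phi(t)=\int(1-e^{-ty})d\nu_n(y)$. Then

$$0\le t^\rho-\Phi(t)\le e^{-tn}\nu((n,\infty))\le e^{-tn},\qquad\bar w=\int y\,d\nu_n(y)=\frac{n^\epsilon}{\Gamma(1+\epsilon)}.\tag{18}$$

Let $W(v)$ be a subordinator with $E[e^{-tW(v)}]=e^{-v\Phi(t)}$, independent of $V\sim G_0$. Then $W(V)$ has mean $\bar w$ and Laplace transform $\psi_0(\Phi(t))$. Let $G_N$ be the distribution of $W(V)/\bar w$, and set

$$\alpha_{N,m}=\alpha_{0,m}/\rho+\ln\bar w,\qquad\beta_N=\beta_0/\rho.$$

Then $\theta_N\in\Theta$, $\beta_N-\beta_0=\epsilon\beta_0/\rho$, and $\alpha_{N,m}-\alpha_{0,m}=\epsilon\ln n+O(\epsilon)$. This gives the stated convergence and separations.

Next, with $t=\exp((\alpha_{0,m}+\beta_0'x)/\rho)$, we have $S_m(x|\theta_N)=\psi_0(\Phi(t))$ and $S_m(x|\theta_0)=\psi_0(t^\rho)$. If $\exp(\alpha_{0,1}+\beta_0'x)\ge\tau_N$, then $t\ge\tau_N^{1/\rho}\ge\tau_N/2$ for large $N$, because $\tau_N\ge1/n$. Since $|\psi_0'|\le1$, (18) shows that the two survival probabilities differ by at most $N^{-2}$. The total variation distance between the two distributions of the sample is therefore at most

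$$M/N+N\,P[\exp(\alpha_{0,1}+\beta_0'X)<\tau_N]\to0.$$

It remains to bound the moment of order $1+\gamma$. Let $U$ be independent of $W(\cdot)$, with distribution $y\,d\nu_n(y)/\bar w$. Then

$$E[U^\gamma]=\frac{(1+\gamma)\epsilon n^\gamma}{\gamma+\epsilon}\le(1+1/\gamma)\eta.\tag{19}$$

Differentiating the Laplace transform of $W(v)$ shows that its size-biased version is $W(v)+U$. Thus, for $\lambda>1$,

$$E[W(v)^\lambda]=\bar wv\,E[(W(v)+U)^{\lambda-1}].\tag{20}$$

If $\gamma\le1$, then (20), subadditivity and Jensen's inequality give

$$E[W(v)^{1+\gamma}]\le(\bar wv)^{1+\gamma}+\bar wv\,E[U^\gamma].$$

If $\gamma>1$, write $\|\cdot\|_\lambda$ for the $L^\lambda$ norm. For $\lambda\ge2$, (20) and $\bar wv=\|W(v)\|_1\le\|W(v)+U\|_{\lambda-1}$ imply

$$\|W(v)\|_\lambda\le\|W(v)\|_{\lambda-1}+\|U\|_{\lambda-1}.$$

Iterate this from $\lambda=1+\gamma$ until the order lies in $(1,2]$, bound the remaining norm by $\|W(v)\|_2$, and apply it once more. The result is

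$$\|W(v)\|_{1+\gamma}\le\bar wv+\lceil\gamma\rceil\,\|U\|_\gamma.$$

In either case, integrate the bound on $E[W(v)^{1+\gamma}]$ with respect to $G_0$, and use (19) and $\bar w\to1$. It follows that $\limsup_N\int v^{1+\gamma}dG_N$ exceeds $\int v^{1+\gamma}dG_0$ by at most an amount that vanishes as $\eta\downarrow0$. For small $\eta$ it is therefore less than $K$. Q.E.D.
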